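\documentclass[11pt]{amsart}

\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{ad-hoc}[theorem]{ }
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\bC}{\mathbb C}
\newcommand{\ee}{\varepsilon}
\newcommand{\calt}{\mathrm{calt}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\oddtuple}{\mathrm{oddtuple}}
\newcommand{\OuterMax}{\mathrm{OuterMax}}
\newcommand{\NCac}{NC_{\mathrm{ac}}}
\newcommand{\ol}{\overline}
\newcommand{\run}[1]{\langle #1 \rangle}

\title[Boolean cumulants of free products and anticommutators]{A direct
proof of the Boolean cumulant formulas for products and anticommutators
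of free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
For freely independent $a$ and $b$, Fevrier, Mastnak, Nica and
Szpojankowski expressed the joint Boolean cumulants of $ab$ and $ba$, and
hence the Boolean cumulants of $ab+ba$, as sums over certain non-crossing
partitions. We give a short proof of these formulas, and of the
description of free independence on which they rest, in an arbitrary
scalar-valued noncommutative probability space. The proof is one induction
starting from the definition of freeness, followed by a regrouping of
terms. It uses no free cumulants, no partial order on the set of
partitions, and no free product construction.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Free independence and the vertical no-repeat property.}

$\ $

\noindent
Let $(\cA,\varphi)$ be a noncommutative probability space, with Boolean
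cumulants $(\beta_n)_{n\geq 1}$. Mixed Boolean cumulants of free elements
need not vanish, but Fevrier, Mastnak, Nica and Szpojankowski \cite{FMNS}
showed that they obey a simple rule, and used it to describe the
$*$-distribution of a product of two free selfadjoint elements and the
distribution of their anticommutator. The purpose of this note is to obtain
the rule and these two formulas directly from the definition of freeness.

Given a colouring $c:\{1,\ldots,n\}\to\{1,\ldots,s\}$, let $\cV(c)$ be the
set of non-crossing partitions $\pi\in NC(n)$ such that every block is
monochrome, and no inner block has the colour of its parent. The second
requirement is the {\em vertical no-repeat property} (VNRP) of \cite{FMNS}.
[The terminology for blocks is recalled in Section 2.] We write
\[
\beta_\pi(x_1,\ldots,x_n):=
\prod_{\{i_1<\cdots<i_k\}\in\pi}\beta_k(x_{i_1},\ldots,x_{i_k}).
\]

\begin{theorem}[{\cite[Theorem 1.2]{FMNS}}]\label{thm:free}
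For unital subalgebras $\cA_1,\ldots,\cA_s$ of $\cA$, the following are
equivalent.

\vspace{4pt}

(1) The subalgebras $\cA_1,\ldots,\cA_s$ are freely independent.

\vspace{4pt}

(2) Whenever $n\geq 1$, $c:\{1,\ldots,n\}\to\{1,\ldots,s\}$, and
$x_j\in\cA_{c(j)}$ for $1\leq j\leq n$, one has
\begin{equation}\label{eqn:free}
\beta_n(x_1,\ldots,x_n)=
\sum_{\substack{\pi\in\cV(c)\text{ with}\\ \text{one outer block}}}
\beta_\pi(x_1,\ldots,x_n).
\end{equation}
\end{theorem}

\subsection{The products $ab$ and $ba$, and their sum.}

$\ $

\noindent
The main formulas of \cite{FMNS} are phrased in terms of the following
notions.

\begin{definition}\label{def:ac}
Let $\sigma\in NC(2n)$, and let $\OuterMax(\sigma)$ be the set of maxima of
its outer blocks.

(1) One calls $\sigma$ {\em anticommutator-friendly}, and writes
$\sigma\in\NCac(2n)$, if
\begin{itemize}
\item[(AC1)] $\OuterMax(\sigma)$ contains no even number smaller than $2n$;
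\item[(AC2)] $\depth_\sigma(j)\neq\depth_\sigma(j+1)$ for all odd $j<2n$
outside $\OuterMax(\sigma)$.
\end{itemize}

(2) The {\em canonical alternating colouring}
$\calt_\sigma:\{1,\ldots,2n\}\to\{1,2\}$ is the unique map which is constant
on blocks, has $\calt_\sigma(1)=1$, separates consecutive outer blocks, and
separates each inner block from its parent.

(3) The tuple $\oddtuple(\sigma)\in\{1,*\}^n$ has $i$-th entry $1$ if
$\calt_\sigma(2i-1)=1$, and $*$ otherwise. Its first entry is always $1$.

(4) For $a,b\in\cA$ we abbreviate $\beta_k(a):=\beta_k(a,\ldots,a)$ and put
\[
P_\sigma(a,b):=\prod_{\substack{U\in\sigma\\ \calt_\sigma(U)=1}}\beta_{|U|}(a)
\ \cdot\prod_{\substack{V\in\sigma\\ \calt_\sigma(V)=2}}\beta_{|V|}(b).
\]
\end{definition}

Below, $(ab)^1$ means $ab$ and $(ab)^*$ means $ba$. For selfadjoint $a,b$ in
a $*$-probability space the latter is the adjoint of $ab$, but no involution
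is needed.

\begin{theorem}[{\cite[Theorems 1.7 and 1.8]{FMNS}}]\label{thm:main}
Let $a,b\in\cA$ be freely independent, let $n\geq 1$, and let
$\ee\in\{1,*\}^n$.

\vspace{4pt}

(1) If $\ee(1)=1$, then
\[
\beta_n\bigl((ab)^{\ee(1)},\ldots,(ab)^{\ee(n)}\bigr)=
\sum_{\substack{\sigma\in\NCac(2n)\\ \oddtuple(\sigma)=\ee}}P_\sigma(a,b).
\]

(2) If $\ee(1)=*$, and $\ee'$ is obtained from $\ee$ by exchanging $1$ and
$*$ in every entry, then
\[
\beta_n\bigl((ab)^{\ee(1)},\ldots,(ab)^{\ee(n)}\bigr)=
\sum_{\substack{\sigma\in\NCac(2n)\\ \oddtuple(\sigma)=\ee'}}P_\sigma(b,a).
\]

(3) The anticommutator of $a$ and $b$ has
\[
\beta_n(ab+ba)=\sum_{\sigma\in\NCac(2n)}
\bigl(P_\sigma(a,b)+P_\sigma(b,a)\bigr).
\]
\end{theorem}

\subsection{The method, and its relation to earlier proofs.}

$\ $

\noindent
To a word $u$ in elements of the $\cA_i$ we attach an alternating product
$\run{u}$ of centred elements, with one factor for each maximal monochrome
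segment of $u$. If $x$ is one more letter, and if $ux=tr$ with $r$ the last
such segment of $ux$, then
\[
\run{u}\,x=\run{ux}+\beta(r)\,\run{t}.
\]
Partitions with VNRP satisfy the same two-term recursion: if no block has
ended before $x$, then either no block ends at $x$, or $r$ is a block and can
be removed. Comparing the two recursions gives all mixed moments. Both
theorems follow on cutting partitions at the ends of outer blocks.

\begin{remark}\label{rem:history}
(1) The proof of Theorem \ref{thm:free} in \cite{FMNS} expands Boolean
cumulants into free cumulants, applies the theorem that mixed free cumulants
vanish, and resums. The resummation rests on a study of the partial order
$\ll$ of \cite{BeNi}, which yields a unique majorant with VNRP for each
coloured partition \cite[Theorem 1.1]{FMNS}. The converse implication uses a
free product, and Theorem \ref{thm:main} uses in addition the formula for
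Boolean cumulants with products as arguments. The recent extension of
Theorem \ref{thm:free} to c-freeness in \cite{CLS} also goes through free
cumulants and $\ll$. None of these tools is needed here.

(2) The closest earlier argument is that of Jekel and Liu
\cite[Theorem 4.21 and Proposition 4.30]{JeLi}. They prove the moment formula
(\ref{eqn:moments}) below, in a much more general $C^*$-algebraic setting,
by following the action of operators on a product of Hilbert modules; see
also \cite[Section 3.2]{GiJe}. The idea of applying one letter at a time,
with Boolean cumulants arising as coefficients, comes from that approach, and
$\run{u}$ is the counterpart of an elementary tensor there. Our
simplification is to compute in $\cA$ itself, with an induction hypothesis
about ordinary partitions of the whole word. There is then no representation
to construct, and no auxiliary family of paths or unfinished partitions to
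match with $\cV(c)$.

(3) The factors of $\run{u}$ are the Boolean Appell, or Wick, polynomials of
\cite{An} and \cite[Section 6]{EPTZ}. The systematic use of the recursion
(\ref{eqn:boolean}) for free variables is due to Lehner and Szpojankowski
\cite{LeSz}, who characterize freeness by the vanishing of Boolean cumulants
whose first and last entries come from different algebras. That vanishing is
not an input here; it is a special case of (\ref{eqn:free}). The cutting
argument of Section 4 is the standard way of recognizing Boolean cumulants as
sums over irreducible partitions, cf.\ \cite{Le, BeNi}.
\end{remark}

\subsection{Organization of the paper.}

$\ $

\noindent
Section 2 fixes notation. The induction is carried out in Section 3. We
deduce Theorem \ref{thm:free} in Section 4 and Theorem \ref{thm:main} in
Section 5. No result from the literature is used in the proofs. We do not
revisit the order-theoretic Theorem 1.1 of \cite{FMNS}, or the applications
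to power series in Section 6 of that paper.

\section{Background and Notation}

\subsection{Blocks of a non-crossing partition.}

$\ $

\noindent
A partition of $\{1,\ldots,n\}$ is {\em non-crossing} if there are no
$i<j<k<l$ with $i,k$ in one block and $j,l$ in another. A block $V$ is
{\em nested} in a block $W$ if $\min W<\min V$ and $\max V<\max W$. In a
non-crossing partition $\pi$, this holds as soon as $V\neq W$ and one point
of $V$ lies between $\min W$ and $\max W$.

Consequently the blocks in which $V$ is nested form a chain. Their number is
the {\em depth} of $V$, also denoted $\depth_\pi(j)$ for $j\in V$. Blocks of
depth $0$ are {\em outer}. Any other block is {\em inner}, and its
{\em parent} is the innermost block in which it is nested. The intervals
$[\min W,\max W]$ spanned by the outer blocks $W$ partition
$\{1,\ldots,n\}$, which gives the meaning of ``consecutive'' outer blocks.

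We say that a block {\em ends} at its maximum. The first block to end is
always an interval, since a block nested in it would end earlier.

\subsection{Freeness and Boolean cumulants.}

$\ $

\noindent
Throughout, $\cA$ is a unital algebra over $\bC$, and $\varphi:\cA\to\bC$ is
linear with $\varphi(1)=1$. An element $y$ is {\em centred} if
$\varphi(y)=0$. Unital subalgebras $\cA_1,\ldots,\cA_s$ are {\em free} if
$\varphi(y_1\cdots y_m)=0$ whenever $m\geq1$, the $y_j\in\cA_{i_j}$ are
centred, and $i_j\neq i_{j+1}$ for $j<m$. Elements are free if the unital
subalgebras they generate are.

The {\em Boolean cumulants} are the multilinear maps $\beta_n:\cA^n\to\bC$
determined recursively by
\begin{equation}\label{eqn:boolean}
\varphi(x_1\cdots x_n)=\sum_{k=1}^n
\beta_k(x_1,\ldots,x_k)\,\varphi(x_{k+1}\cdots x_n),\qquad n\geq 1,
\end{equation}
where an empty product is $1$. This is the usual sum over interval
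partitions, sorted by the first interval.

\subsection{Words.}

$\ $

\noindent
Fix unital subalgebras $\cA_1,\ldots,\cA_s$. A {\em letter} is an element of
some $\cA_i$, tagged with the {\em colour} $i$. A {\em word} is a finite
sequence $w=(x_1,\ldots,x_n)$ of letters, and juxtaposition of words means
concatenation. We write $\ol{w}:=x_1\cdots x_n\in\cA$ and, for $n\geq 1$,
$\beta(w):=\beta_n(x_1,\ldots,x_n)$. We put $\cV(w):=\cV(c)$, where $c(j)$ is
the colour of $x_j$. The empty word $\emptyset$ has $\ol{\emptyset}=1$, and
has a single partition, of weight $1$. The {\em runs} of a word are its
maximal monochrome segments of consecutive letters.

\section{Centring of runs, and the moment formula}

\begin{definition}\label{def:centre}
For a word $r=(x_1,\ldots,x_k)$, put
\[
[r]:=x_1\cdots x_k-\sum_{j=1}^k\beta_j(x_1,\ldots,x_j)\,x_{j+1}\cdots x_k .
\]
For a word $u$ with successive runs $r_1,\ldots,r_m$, put
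$\run{u}:=[r_1]\cdots[r_m]$. In particular
$[\emptyset]=\run{\emptyset}=1$.
\end{definition}

If $r$ is a run of colour $i$, then $[r]$ lies in $\cA_i$, and it is centred
by (\ref{eqn:boolean}). Therefore, when $\cA_1,\ldots,\cA_s$ are free,
\begin{equation}\label{eqn:vanish}
\varphi(\run{u})=0\qquad\text{for every word }u\neq\emptyset .
\end{equation}
This is the only way in which the assumption of freeness will be used.

\begin{lemma}\label{lem:algebra}
Let $u$ be a word and $x$ a letter, and write $ux=tr$, where $r$ is the last
run of $ux$. Then
\begin{equation}\label{eqn:algebra}
\run{u}\,x=\run{ux}+\beta(r)\,\run{t}.
\end{equation}
\end{lemma}

\begin{proof}
Write $r=qx$, with $q$ possibly empty. Definition \ref{def:centre} gives
$[q]\,x=[r]+\beta(r)$. Multiply on the left by $\run{t}$, and note that
$\run{t}[q]=\run{u}$ and $\run{t}[r]=\run{ux}$.
\end{proof}

\begin{example}
Let $a,a'\in\cA_1$ and $b\in\cA_2$, with $\cA_1,\cA_2$ free. Then
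\[
[a]\,b=[a][b]+\beta_1(b)[a],\qquad [a]\,a'=[a,a']+\beta_2(a,a'),
\]
while $[a][b]\,a'=[a][b][a']+\beta_1(a')[a][b]$ is centred. Hence
$\varphi([a]\,b\,a')=\beta_1(b)\beta_2(a,a')$, the weight of the partition
$\{\{1,3\},\{2\}\}$. Removing the run $b$ has allowed $a'$ to join the run of
$a$, and this is how blocks that are not intervals arise.
\end{example}

\begin{notation}
For words $u$ and $v$, let $S(u,v)$ be the sum of $\beta_\pi(uv)$ over those
$\pi\in\cV(uv)$ in which no block ends inside $u$.
\end{notation}

\begin{lemma}\label{lem:partitions}
With $u,x,t,r$ as in Lemma \ref{lem:algebra}, one has for every word $v$
\begin{equation}\label{eqn:partitions}
S(u,xv)=S(ux,v)+\beta(r)\,S(t,v).
\end{equation}
\end{lemma}

\begin{proof}
Among the partitions counted by $S(u,xv)$, those in which no block ends at
$x$ contribute $S(ux,v)$. In any other, the block $B$ which ends at $x$ is
the first to end, so it is a monochrome interval. If $B$ is immediately
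preceded by a letter, then the block of that letter ends after $B$. It is
thus the parent of $B$, and has a different colour. Hence $B$ is exactly the
run $r$. As an interval is the parent of no block, deleting $B$ leaves a
partition counted by $S(t,v)$.

Conversely, take a partition counted by $S(t,v)$, and insert $r$ as a new
block between $t$ and $v$. This creates no crossing and changes no parent of
an old block. If $t$ is empty, the new block is outer. If not, the block of
the last letter of $t$ ends in $v$, so it is the parent of the new block; the
two colours differ because $r$ is a run. Thus VNRP holds, and the first block
to end does so at $x$. Deletion and insertion are mutually inverse, and
insertion multiplies the weight by $\beta(r)$.
\end{proof}

\begin{proposition}\label{prop:moments}
If $\cA_1,\ldots,\cA_s$ are free, then $\varphi(\run{u}\,\ol{v})=S(u,v)$ for
all words $u,v$. In particular, for every word $w$,
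\begin{equation}\label{eqn:moments}
\varphi(\ol{w})=\sum_{\pi\in\cV(w)}\beta_\pi(w).
\end{equation}
\end{proposition}

\begin{proof}
We use induction on the length of $v$, for all $u$ at once. Suppose
$v=\emptyset$. If $u=\emptyset$, both sides are $1$. Otherwise the left side
is $0$ by (\ref{eqn:vanish}), and the right side is an empty sum. The step
from $v$ to $xv$ is
\[
\varphi(\run{u}\,x\,\ol{v})
=\varphi(\run{ux}\,\ol{v})+\beta(r)\,\varphi(\run{t}\,\ol{v})
=S(ux,v)+\beta(r)\,S(t,v)=S(u,xv),
\]
by (\ref{eqn:algebra}), the induction hypothesis, and
(\ref{eqn:partitions}). Taking $u=\emptyset$ gives (\ref{eqn:moments}).
\end{proof}

\section{Boolean cumulants of monomials, and the proof of
Theorem \ref{thm:free}}

\begin{proposition}\label{prop:words}
Suppose $\cA_1,\ldots,\cA_s$ are free. Let $w_1,\ldots,w_n$ be non-empty
words, let $w=w_1\cdots w_n$, and let $m_k$ be the length of
$w_1\cdots w_k$. Then
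\begin{equation}\label{eqn:words}
\beta_n(\ol{w_1},\ldots,\ol{w_n})=
\sum_{\substack{\pi\in\cV(w)\\ m_1,\ldots,m_{n-1}\notin\OuterMax(\pi)}}
\beta_\pi(w).
\end{equation}
\end{proposition}

\begin{proof}
Call the right side $\gamma(w_1,\ldots,w_n)$. Sort all $\pi\in\cV(w)$ by the
least $k\leq n$ with $m_k\in\OuterMax(\pi)$; note that $k=n$ always
qualifies. The partitions with a given $k$ are exactly those obtained by
placing a partition counted by $\gamma(w_1,\ldots,w_k)$ to the left of an
arbitrary element of $\cV(w_{k+1}\cdots w_n)$. So (\ref{eqn:moments}) gives
\[
\varphi(\ol{w_1}\cdots\ol{w_n})=\sum_{k=1}^n
\gamma(w_1,\ldots,w_k)\,\varphi(\ol{w_{k+1}}\cdots\ol{w_n}).
\]
This is the recursion (\ref{eqn:boolean}), and (\ref{eqn:words}) follows by
induction on $n$.
\end{proof}

\begin{ad-hoc}
{\bf Proof of Theorem \ref{thm:free}.}
The implication $(1)\Rightarrow(2)$ is Proposition \ref{prop:words} for words
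of one letter each.

Assume (2), and let $x_1,\ldots,x_n$ be centred letters in which neighbours
have different colours. Every partition in the expansion (\ref{eqn:free}) of
$\beta_k(x_1,\ldots,x_k)$ has a block which is an interval. Being monochrome,
that block is a singleton $\{j\}$, and it contributes
$\beta_1(x_j)=\varphi(x_j)=0$. Thus $\beta_k(x_1,\ldots,x_k)=0$ for all
$k\leq n$, and (\ref{eqn:boolean}) yields $\varphi(x_1\cdots x_n)=0$.
\hfill $\square$
\end{ad-hoc}

\begin{remark}
The same induction gives the c-free version of (\ref{eqn:free}) found in
\cite[Theorem 3.5]{CLS}. Let $\psi$ be a second unital functional, and
replace freeness by the assumption that
$\varphi(y_1\cdots y_m)=\varphi(y_1)\cdots\varphi(y_m)$ for alternating
$\psi$-centred $y_j$. Writing $y_1=(y_1-\psi(y_1))+\psi(y_1)$ shows that this
holds even if $y_1$ is not $\psi$-centred. Hence (\ref{eqn:vanish}) remains
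true if the first factor of $\run{u}$ is formed with the cumulants of
$\varphi$ and the others with those of $\psi$. Then $\beta(r)$ in
(\ref{eqn:algebra}) refers to $\varphi$ exactly when $t=\emptyset$, which is
when the block $r$ in Lemma \ref{lem:partitions} is outer. So
(\ref{eqn:moments}) and (\ref{eqn:words}) hold with inner blocks weighted by
the Boolean cumulants of $\psi$.
\end{remark}

\section{Products, anticommutators, and the proof of
Theorem \ref{thm:main}}

Applied to the words $(a,b)$ and $(b,a)$, Proposition \ref{prop:words}
already computes the cumulants in Theorem \ref{thm:main}. It remains to match
its index set with Definition \ref{def:ac}. For this we restate (AC2) in
terms of colours, as is done in \cite[Proposition 5.3]{FMNS}.

\begin{lemma}\label{lem:depth}
A partition $\sigma\in NC(2n)$ satisfies (AC2) if and only if
$\calt_\sigma(j)\neq\calt_\sigma(j+1)$ for all odd $j<2n$.
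\end{lemma}

\begin{proof}
If $j\in\OuterMax(\sigma)$, then $j$ and $j+1$ lie in consecutive outer
blocks, so their colours differ. Otherwise they lie in the span of the same
outer block, and their colours differ exactly when their depths have
different parities. Now both depths belong to $\{g-1,g\}$, where $g$ is the
number of blocks $W$ with $\min W\leq j<\max W$. So the parities differ
exactly when the depths do.
\end{proof}

\begin{ad-hoc}
{\bf Proof of Theorem \ref{thm:main}.}
(1) Let $\cA_1$ and $\cA_2$ be the unital subalgebras generated by $a$ and by
$b$. Put $w_i=(a,b)$ if $\ee(i)=1$ and $w_i=(b,a)$ if $\ee(i)=*$, and let $c$
be the colouring of $w=w_1\cdots w_n$. By Proposition \ref{prop:words}, the
cumulant in question is the sum of $\beta_\sigma(w)$ over the
$\sigma\in\cV(c)$ which satisfy (AC1). We claim that for $\sigma\in NC(2n)$
satisfying (AC1),
\[
\sigma\in\cV(c)\ \Longleftrightarrow\ \calt_\sigma=c
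\ \Longleftrightarrow\
\bigl(\text{(AC2) holds and }\oddtuple(\sigma)=\ee\bigr).
\]
Indeed, $c(1)=1$, and by (AC1) consecutive outer blocks meet at a pair
$2i-1,2i$, where $c$ changes value. The remaining conditions which define
$\calt_\sigma$ say precisely that $\sigma\in\cV(c)$, and this is the first
equivalence. The second follows from Lemma \ref{lem:depth}, since $c$ is the
only colouring in $\{1,2\}$ which changes value on each pair $2i-1,2i$ and
whose values at odd positions encode $\ee$. Finally, $\calt_\sigma=c$ implies
$\beta_\sigma(w)=P_\sigma(a,b)$.

\vspace{4pt}

(2) Apply (1) to $\ee'$, with the roles of $a$ and $b$ exchanged.

\vspace{4pt}

(3) By multilinearity, $\beta_n(ab+ba)$ is the sum of the cumulants in (1)
and (2) over all $\ee\in\{1,*\}^n$. Since $\oddtuple(\sigma)$ begins with
$1$, each $\sigma\in\NCac(2n)$ occurs exactly once in (1) and exactly once
in (2).
\hfill $\square$
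\end{ad-hoc}

\end{document}
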